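# A Short Convergence Proof for Forward Neural Network Training with Module-Wise Descending Asynchronism

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward gradient descent trains a network without storing activations, which suits devices with little memory. AsyncFGD, due to Zhao, Zhang, Huo and Gu, runs it on $K$ pipelined modules whose parameters have different ages. Its convergence analysis controls the resulting error module by module and iteration by iteration. In this paper, we treat the whole training run as one vector, in a norm that a delay cannot increase. Staleness then costs one triangle inequality and one application of Cauchy–Schwarz. We recover both convergence theorems for AsyncFGD from a single bound, which holds for arbitrary positive stepsizes. In dimension $d$, the factors $dK^4$ and $dK^5$ in those theorems improve to $d+K\sqrt d$.

## 1 Introduction

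Training on an edge device is often limited by the memory that backpropagation needs for activations. Forward gradient descent (FGD) [1, 10] avoids this cost by computing one random directional derivative during the forward pass. Its layers still run in sequence, so workers holding different parts of the network wait for one another.

Zhao et al. [15] remove this waiting with AsyncFGD, in which $K$ modules process $K$ different samples at once. Their main result is convergence on smooth non-convex objectives, stated for fixed stepsizes in [15, Theorem 5.6] and for diminishing stepsizes in [15, Theorem 5.7]. The proof computes moments block by block, introduces four error terms, and compares the stepsizes within each delay window. Shorter analyses exist for related methods [4]. They also square the delay error, which produces a term cubic in the stepsizes. Further work is needed to bring that term to the form required in [15].

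We give a proof without these steps. The quantity to be bounded is exactly the sum of a first-order decrease and an inner product with the delay error. The first part telescopes, as for ordinary stochastic gradient descent (SGD). For the second, we observe that the stale trajectory differs from the true one by $K-1$ shifted and masked copies of the sequence of steps. Measured over the whole run, no copy is longer than the original.

The complete argument is in Appendices B to D and uses no result of [15] or of any other convergence analysis.

## 2 Related Works

### 2.1 Forward Gradient and Random Directions

Forward-mode differentiation goes back to Wengert [14]. Baydin et al. [1] and Silver et al. [10] train networks with it along random directions. For Gaussian directions, Nesterov and Spokoiny [9] bound the second moment of the estimator with the factor $d+4$, which [15] uses. We use the exact factor $d+2$, a standard computation that we include. Lian et al. [6] analyze asynchronous zeroth-order methods.

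### 2.2 Convergence of Asynchronous Approaches

Bertsekas and Tsitsiklis [2, Section 7.5] bound a stale read by the recent steps and charge the total error to the sum of squared steps. Our Lemma 5.4 is a norm formulation of their idea. Viewing asynchrony as evaluation at a perturbed point is the basis of [5, 7, 8].

Using a gradient bound to control a delay error to first order is also an established device; see, for example, [13]. Zhou et al. [16, Lemma 1] assume bounded second moments and prove that the weighted sum studied here is finite, when all coordinates share the same delay. The separation of mean and noise in our optional Proposition 5.10 follows [5, 11]. The principle that delays are harmless when noise dominates is studied in [12].

For pipelines, the constant $M_K$ and the form of the theorems in [15] already appear in the analysis of decoupled backpropagation by Huo et al. [3]. The shortest pipeline analysis we know is that of Ilin and Richtárik [4] for Randomized PipeDream, where the gradient is also taken at a point assembled from blocks of different ages. Their theorem assumes a constant stepsize and almost surely bounded updates, so it does not directly cover Gaussian forward gradients. Section 6 compares the arguments.

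## 3 Preliminaries

**Stochastic Objective.** Let $f_x(w)$ be the loss on a sample $x$ at parameters $w\in\mathbb R^d$, and let the objective $f$ have a minimizer $w^*$. We use the sampling model that underlies [15]. The samples $x_0,x_1,\dots$ and the tangents $u^0,u^1,\dots$ are mutually independent, with
$$
\mathbb E\,\nabla f_{x_t}(w)=\nabla f(w)\quad\text{for all }w,\qquad u^t\sim\mathcal N(0,I_d).
$$
We write $\mathcal F_t$ for the $\sigma$-algebra generated by $(x_j,u^j)_{j<t}$. The initial point $w^0$ and the stepsizes $\gamma_t>0$ are deterministic. For $T\ge1$, set
$$
\Delta=f(w^0)-f(w^*),\qquad \Gamma_T=\sum_{t=0}^{T-1}\gamma_t,\qquad S_T=\sum_{t=0}^{T-1}\gamma_t^2 .
$$

**Forward Gradient.** The network consists of differentiable modules $F_0,\dots,F_{K-1}$, the last of which includes the loss. Module $k$ owns the block of coordinates $\mathcal G(k)$. Given parameters $v$ and a tangent $u$, the forward pass starts from $(h_0,o_0)=(x,0)$ and computes
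$$
h_{k+1}=F_k(h_k;v_{\mathcal G(k)}),\qquad 
o_{k+1}=J_{F_k}(h_k;v_{\mathcal G(k)})\begin{bmatrix}o_k\\ u_{\mathcal G(k)}\end{bmatrix},
$$
where $J_{F_k}$ is the Jacobian. By the chain rule, $o_k$ is the derivative of $h_k$ with respect to $v$ in the direction $u$. In particular,
$$
o_K=\langle\nabla f_x(v),u\rangle. \tag{1}
$$

**Norm of a Run.** For sequences $a=(a^t)$ and $b=(b^t)$ of square-integrable random vectors, define
$$
\langle a,b\rangle_T=\sum_{t=0}^{T-1}\mathbb E\langle a^t,b^t\rangle,\qquad \|a\|_T^2=\langle a,a\rangle_T .
$$
Thus $\|a\|_T$ is the usual $L^2$ norm of the stacked vector $(a^0,\dots,a^{T-1})$.

## 4 AsyncFGD

In this section, we write Algorithm 1 of [15] as a recursion. Our index $t$ counts updates and is called $t'$ there.

**Forward.** Sample $x_t$ reaches module $k$ at timestamp $t+k$. The update from $w^j$ to $w^{j+1}$ takes place at the end of timestamp $j+K-1$. Hence $x_t$ meets the parameters $w^{t-\tau_k}_{\mathcal G(k)}$ in module $k$, where $\tau_k=K-1-k$ and $w^j=w^0$ for $j<0$.

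**Staleness.** For any sequence $z$ in $\mathbb R^d$, extended by $z^t=z^0$ for $t<0$, define its *stale copy* $\hat z$ and its *steps* $\delta z$ by
$$
\hat z^t_{\mathcal G(k)}=z^{t-\tau_k}_{\mathcal G(k)},\qquad \delta z^t=z^t-z^{t+1}.
$$
Sample $x_t$ therefore undergoes an ordinary forward pass at the single point $\hat w^t$.

**Update.** The last module broadcasts its scalar output, and each module multiplies it by its own block of $u^t$. By (1), the algorithm is
$$
w^{t+1}=w^t-\gamma_tg^t,\qquad g^t=\langle\nabla f_{x_t}(\hat w^t),u^t\rangle\,u^t. \tag{2}
$$
Both $w^t$ and $\hat w^t$ are $\mathcal F_t$-measurable.

We analyze (2) for arbitrary fixed integer delays $\tau_k\ge0$ and write $\tau=\max_k\tau_k$. AsyncFGD has $\tau=K-1$. Read literally, the superscripts in [15, Eqs. (6)–(7)] give delays twice as large, so our corollaries allow $\tau\le 2K-2$.

## 5 Convergence Analysis

We work throughout under the two assumptions of [15].

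**Assumption 5.1.** There is $L>0$ such that $\|\nabla f(v)-\nabla f(w)\|\le L\|v-w\|$ for all $v,w\in\mathbb R^d$.

**Assumption 5.2.** There is $M\ge0$ such that $\|\nabla f_x(w)\|^2\le M$ for all samples $x$ and all $w\in\mathbb R^d$.

The first lemma accounts for the random tangent, and the second for the pipeline.

**Lemma 5.3 (Mean and Second Moment).** *For every $t\ge0$,*
$$
\mathbb E[g^t\mid\mathcal F_t]=\nabla f(\hat w^t),\qquad \mathbb E\|g^t\|^2\le(d+2)M .
$$

**Lemma 5.4 (Staleness).** *Every sequence $z$ of square-integrable random vectors satisfies*
$$
\|\hat z-z\|_T\le\tau\,\|\delta z\|_T .
$$

Together they give one bound for all stepsize schedules.

**Theorem 5.5.** *Let $C=\frac{d+2}{2}+\tau\sqrt{d+2}$. For all positive stepsizes and all $T\ge1$, the iterates (2) satisfy*
$$
\sum_{t=0}^{T-1}\gamma_t\,\mathbb E\|\nabla f(w^t)\|^2\le\Delta+CLM\,S_T. \tag{3}
$$

The next two statements are Theorems 5.6 and 5.7 of [15], with their original constants and without their hypothesis $\gamma_t\le1/L$.

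**Corollary 5.6 (Fixed Stepsize).** *Let $\tau\le2K-2$, $\gamma_t=\gamma$ and $M_K=KM+K^4M$. Then*
$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(w^t)\|^2\le\frac{2\Delta}{\gamma T}+4(d+4)L\gamma M_K .
$$

**Corollary 5.7 (Diminishing Stepsize).** *Let $\tau\le2K-2$, $\gamma_t=\gamma_0/(t+1)$ and $M_K=KM+K^5M$. Then*
$$
\frac1{\Gamma_T}\sum_{t=0}^{T-1}\gamma_t\,\mathbb E\|\nabla f(w^t)\|^2\le\frac{2\Delta}{\Gamma_T}+\frac{4(d+4)LM_K\,S_T}{\Gamma_T}.
$$

*Remark 5.8.* Draw $R\in\{0,\dots,T-1\}$ independently of the run, with $\Pr(R=t)=\gamma_t/\Gamma_T$. Then (3) says that $\mathbb E\|\nabla f(w^R)\|^2\le(\Delta+CLMS_T)/\Gamma_T$. For the diminishing schedule, $S_T$ is bounded and $\Gamma_T\to\infty$, so this expectation tends to zero.

*Remark 5.9.* The analysis in [15, Lemma 5.3 and Appendix D] takes block $k$ of the gradient at the full past iterate $w^{t-\tau_k}$. The forward pass takes it at the mixed point $\hat w^t$, and the two generally differ when the loss couples the modules. Appendix F shows that the same proof gives both corollaries under that description too.

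The following refinement is not needed for the results above.

**Proposition 5.10.** *Inequality (3) also holds with $C$ replaced by*
$$
C'=\tfrac{d+2}{2}+\tau+\sqrt{\tau(d+2)} .
$$
*For AsyncFGD with $K\le d$, we have $C'\le\frac52(d+2)$, a bound independent of the number of modules.*

## 6 Comparison with Earlier Proofs

**The Original Proof.** Appendices C and D of [15] expand the moments over pairs of modules and then estimate four terms $Q_1,\dots,Q_4$. Two sums over modules and the square of a window sum produce $K^4$. The ratio of old to current stepsizes adds a fifth power for the diminishing schedule. Here, (2) reduces the moments to a computation with one Gaussian vector, and Lemma 5.4 handles all modules and iterations together.

**The Squared-Error Proof.** One can shorten [15] considerably by adapting the standard perturbed-iterate argument, which leads to bounds of the type in [4]. Beyond the moment computation and the telescoping sum for SGD, that route has four steps:

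1. Split $\langle\nabla f(w^t),\nabla f(\hat w^t)\rangle$ by polarization or Young's inequality, giving up half of the descent term.
2. Bound $\mathbb E\|\hat w^t-w^t\|^2$ at each iteration by squaring a sum over the delay window.
3. Use $\gamma_tL\le1$ to reduce the resulting cubic terms $L^2\gamma_t\gamma_{t-i}^2$ to quadratic ones.
4. Return from delayed to current stepsizes, by a ratio bound or an exchange of sums.

Our proof uses Cauchy–Schwarz in place of step 1 and keeps the whole descent term. One triangle inequality replaces steps 2 and 4. Step 3 disappears, along with its hypothesis, because no cubic term arises.

## 7 Limitations and Discussion

The individual tools are classical, as Section 2 records. Our contribution is their arrangement into a shorter proof, together with the resulting bounds for AsyncFGD.

Like [15], we assume bounded gradients and analyze the SGD update, so the results do not cover the Adam variant. Assumption 5.2 is used only through the weaker condition $\mathbb E\|\nabla f_{x_t}(w)\|^2\le M$.

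For a fixed stepsize, our delay term in the averaged bound is of order $\gamma$. The squared-error route gives a delay term of order $\gamma^2$, which is smaller as $\gamma\to0$. Both routes also have a sampling term of order $d\gamma$, and by Proposition 5.10 the delay changes this by at most a constant factor when $K\le d$.

## 8 Conclusion

AsyncFGD is forward gradient descent evaluated on a stale copy of its own trajectory. Over a whole run, the distance between the copy and the trajectory is at most $K-1$ times the norm of the steps. Adding this fact to the usual SGD argument proves both convergence theorems of [15], with smaller constants and no upper bound on the stepsizes.

## A Appendix

Appendices B to D prove the main theorem, and Appendix E compares its constant with those of [15]. Appendices F and G prove the two supplementary statements.

## B Proof of Lemma 5.3

Fix $v\in\mathbb R^d$ and let $u\sim\mathcal N(0,I_d)$. In an orthonormal basis with $v=\|v\|e_1$, the coordinates of $u$ are independent standard normals. Therefore
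$$
\mathbb E[\langle v,u\rangle u]=\|v\|\,\mathbb E[u_1u]=v,\qquad
\mathbb E\|\langle v,u\rangle u\|^2=\|v\|^2\,\mathbb E\Big[u_1^4+\sum_{j\ge2}u_1^2u_j^2\Big]=(d+2)\|v\|^2 .
$$
Apply this conditionally on $\mathcal F_t$ and $x_t$, with $v=\nabla f_{x_t}(\hat w^t)$. This vector satisfies $\mathbb E[v\mid\mathcal F_t]=\nabla f(\hat w^t)$ and $\|v\|^2\le M$, which gives both claims. ∎

## C Proof of Lemma 5.4

Let $P_i$ be the coordinate projection onto the modules with $\tau_k\ge i$. Telescoping within each block gives
$$
\hat z^t-z^t=\sum_{i=1}^{\tau}P_i\,\delta z^{t-i}. \tag{4}
$$
Since $\delta z$ vanishes at negative times, shifting it by $i$ does not increase $\|\cdot\|_T$. Neither does applying $P_i$. Each of the $\tau$ summands thus has norm at most $\|\delta z\|_T$, and the triangle inequality completes the proof. ∎

## D Proof of Theorem 5.5

Put
$$
s^t=\delta w^t=\gamma_tg^t,\qquad a^t=\gamma_t\nabla f(w^t),\qquad b^t=\nabla f(w^t)-\nabla f(\hat w^t).
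$$
These sequences satisfy
$$
\|s\|_T^2\le(d+2)MS_T,\qquad \|a\|_T^2\le MS_T,\qquad \|b\|_T\le L\tau\|s\|_T. \tag{5}
$$
The first bound follows from Lemma 5.3. The second holds because $\|\nabla f\|^2\le M$ by Jensen's inequality. The third follows from Assumption 5.1 and Lemma 5.4 with $z=w$. All expectations here and below are finite, since the steps are square-integrable and $f$ is Lipschitz.

Assumption 5.1 also gives the usual smoothness inequality
$$
f(w^t)-f(w^{t+1})=\int_0^1\langle\nabla f(w^t-rs^t),s^t\rangle\,dr\ \ge\ \langle\nabla f(w^t),s^t\rangle-\frac L2\|s^t\|^2. \tag{6}
$$

Since $\mathbb E[s^t\mid\mathcal F_t]=\gamma_t\nabla f(\hat w^t)$ and $w^t$ is $\mathcal F_t$-measurable,
$$
\begin{aligned}
\sum_{t=0}^{T-1}\gamma_t\,\mathbb E\|\nabla f(w^t)\|^2
&=\sum_{t=0}^{T-1}\mathbb E\langle\nabla f(w^t),s^t\rangle+\langle a,b\rangle_T\\
&\le\Delta+\frac L2\|s\|_T^2+\|a\|_T\|b\|_T .
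\end{aligned}\tag{7}
$$
The inequality sums (6), uses $f(w^T)\ge f(w^*)$, and applies Cauchy–Schwarz. Substituting (5) into (7) gives (3). ∎

## E Proof of Corollaries 5.6 and 5.7

In both cases $\tau\le2K-2$ and $KM\le M_K$, so
$$
CM\le\big(\tau+\tfrac12\big)(d+2)M\le2K(d+2)M\le4(d+4)M_K .
$$
Divide (3) by $\Gamma_T$ and use $\Delta\le2\Delta$. For a fixed stepsize, substitute $\Gamma_T=\gamma T$ and $S_T=\gamma^2T$. ∎

## F Proof of Remark 5.9

In the alternative description, $\tau_k=K-1-k$ and $g^t=\langle v^t,u^t\rangle u^t$, where
$$
v^t_{\mathcal G(k)}=\big[\nabla f_{x_t}(w^{t-\tau_k})\big]_{\mathcal G(k)} .
$$
Set $z^t=\nabla f(w^t)$. Then $\mathbb E[v^t\mid\mathcal F_t]=\hat z^t$ and $\|v^t\|^2\le KM$. The computation in Appendix B gives $\mathbb E[g^t\mid\mathcal F_t]=\hat z^t$ and $\|s\|_T^2\le K(d+2)MS_T$.

Hence (7) holds with $b=z-\hat z$. Lemma 5.4, now applied to the gradients, gives
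$$
\|b\|_T\le\tau\|\delta z\|_T\le L\tau\|s\|_T .
$$
We obtain (3) with the constant
$$
\tfrac12K(d+2)+(K-1)\sqrt{K(d+2)}\le K^2(d+2)
$$
in place of $C$. Since $K^2M\le M_K$, both corollaries follow as in Appendix E. ∎

## G Proof of Proposition 5.10

Write $s=m+n$, where $m^t=\mathbb E[s^t\mid\mathcal F_t]=\gamma_t\nabla f(\hat w^t)$, and set $m^t=n^t=0$ for $t<0$. Then
$$
\|m\|_T^2\le MS_T,\qquad \|n\|_T^2\le\|s\|_T^2\le(d+2)MS_T .
$$

Insert this decomposition into (4) with $z=w$. As in Appendix C, the contribution of $m$ has norm at most $\tau\|m\|_T$. The $n^t$ are martingale differences and the $P_i$ are deterministic, so for each $t$ the vectors $P_in^{t-i}$, $1\le i\le\tau$, are orthogonal in $L^2$. The contribution of $n$ therefore has squared norm
$$
\sum_{t=0}^{T-1}\sum_{i=1}^{\tau}\mathbb E\|P_in^{t-i}\|^2\le\tau\|n\|_T^2 .
$$
It follows that
$$
\|b\|_T\le L\|\hat w-w\|_T\le L\big(\tau+\sqrt{\tau(d+2)}\big)\sqrt{MS_T},
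$$
and (7) gives (3) with $C'$. If $\tau=K-1$ and $K\le d$, then $\tau$ and $\sqrt{\tau(d+2)}$ are both at most $d+2$, so $C'\le\frac52(d+2)$. ∎
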